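# A SHORT PROOF OF THE DIFFUSION MINIMAX RATE FOR MIXED-SMOOTH BESOV DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model with sparse-grid scores learns a density of mixed smoothness $s$ on the torus at the total-variation rate $n^{-s/(2s+1)}$, up to logarithms, and no estimator does better. We give a short proof of this theorem of Anonymous (2026), with the same class, estimator, hypotheses and logarithmic factors. A rescaled Fourier weight and one Cauchy–Schwarz inequality give score regularity for every $s>1/2$ and every dimension at once. One posterior draw gives both minimax lower bounds, without packings or Littlewood–Paley theory. Orthogonality controls the regression and discretization errors, so a single argument covers the continuous-time and Euler samplers.

## 1 INTRODUCTION

Diffusion models estimate a distribution by regressing on noised samples and then reversing the noise (Song et al., 2021). Oko et al. (2023) showed that they are nearly minimax over isotropic Besov classes, where the total-variation (TV) exponent is $s/(2s+d)$.

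Anonymous (2026), called *the source* below, removed $d$ from this exponent under dominating mixed smoothness. Put
$$r_n:=n^{-s/(2s+1)}(\log n)^{s(d-1)/(2s+1)}.$$
The source's main result has two halves, its Theorems 1 and 3, which are joined in its Corollary 1. Every estimator has worst-case TV risk at least of order $r_n$, and a sparse-grid diffusion estimator has risk at most of order $r_n\sqrt{\log n}$. The upper bound uses a multiplier condition, which is proved for $s>1/2$ and assumed otherwise. Both halves have Wasserstein counterparts.

*How much machinery does this result need?* We prove all of it, including the multiplier condition for $s>1/2$, from the general tools listed in Section 2. No lemma of the source is used.

**Positioning.** The source's proof is the only earlier one we know. The table compares the two.

| Step | Source | This paper |
|---|---|---|
| Multiplier condition, $s>1/2$ | Vector-valued product estimates, two inductions on $d$, fractional seminorms, derivative bootstrap | Rescaled weight, Cauchy–Schwarz, Neumann series |
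| TV lower bound | Packing, Fano, Littlewood–Paley inequality | Posterior draw, fourth moment of random signs |
| $W_1$ lower bound | Second packing, local Lipschitz potentials | Same draw, perturbation tested against itself |
| Regression error | Conditional Fisher bound, leverage, separate noise and residual terms | One orthogonal projection |
| Euler error | Separate analysis using derivatives of the score | Martingale identity covering both samplers |
| Girsanov; matrix Chernoff on a time net | Used | Retained |

The multiplier condition is an instance of norm-controlled inversion. The criteria of Gröchenig & Klotz (2012) and Samei & Shepelska (2018) do not apply directly to mixed smoothness (Section 6). Our argument borrows the idea of conjugating by a slowly varying weight from Combes & Thomas (1973), and is close in spirit to the commutator proof of Wiener's lemma by Sjöstrand (1995).

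The lower bound is a variant of Assouad's method (Tsybakov, 2009), which Niles-Weed & Berthet (2019) applied to Wasserstein loss. Exchanging a parameter with a posterior draw is a standard Bayesian device. The wavelet perturbations, the balanced block and the use of $L^1$–$L^2$–$L^4$ interpolation follow the source.

The path comparison follows Chen et al. (2023), and the least-squares analysis follows the pattern of Cohen et al. (2013). Martingale and Fisher-information treatments of discretization appear in Benton et al. (2024), Conforti et al. (2025) and Wainwright (2026). Miyatake (2026) gives a related bias–variance analysis on the torus, for isotropic classes and a different linear score estimator.

### 1.1 Contributions

- **Division by a density** (Proposition 1). In a suitable equivalent norm, multiplication by a density is a small perturbation of the same operator on $L^2$, where its inverse is explicit.
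- **Both lower bounds from one construction** (Theorem 1). Only random pairs of alternatives need to be separated, and only on average.
- **One upper bound for both samplers** (Theorem 3). It includes the source's certified estimator and its Euler scheme.

## 2 Model and Preliminaries

### 2.1 Setup and notation

We observe i.i.d. $X_1,\dots,X_n\sim p_0$ on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. The losses are $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $W_1(p,q)=\sup_{\mathrm{Lip}(f)\le1}\int f(p-q)$. They satisfy $W_1\le\sqrt d\,\mathrm{TV}$.

Fix $s>0$, $R>1$ and $0<\underline p<1<\overline p$, and put $\alpha=\min(s,2)$. Implicit constants depend only on these parameters, $d$, the wavelet system and, where it is assumed, the constant in (M) below. The sample size is taken sufficiently large in terms of the same quantities. We write $|\cdot|$ for Euclidean and Frobenius norms.

### 2.2 Wavelets and the density class

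As in the source, take a sufficiently regular periodized orthonormal wavelet system, compactly supported and of class $C^1$. Give the constant function level $-1$. The tensor basis $\Psi_{j,a}$ has levels $j\in\{-1,0,1,\dots\}^d$, and level $j$ has $2^{|j|_+}$ translates $a$, where $|j|_+=\sum_r\max(j_r,0)$. Compact support gives
$$\sum_a|\Psi_{j,a}(x)|\lesssim2^{|j|_+/2},\qquad \sum_a|\nabla\Psi_{j,a}(x)|\lesssim2^{|j|_+/2+\max_rj_r}.\tag{1}$$
The mixed Besov norm and the density class are
$$\|f\|_B^2=\sum_{j,a}4^{s|j|_+}\langle f,\Psi_{j,a}\rangle^2,\qquad \mathcal B=\Big\{p:\ \int p=1,\ \underline p\le p\le\overline p,\ \|p\|_B\le R\Big\}.$$
"Sufficiently regular" means that the classical wavelet characterization $\|f\|_B\asymp\|f\|_H$ holds (Meyer, 1992; Dũng et al., 2018). Here $H$ is the Hilbert space with norm
$$\|f\|_H^2=\sum_{k\in\mathbb Z^d}w(k)^2|\mathcal Ff(k)|^2,\qquad w(k)=\prod_{r=1}^d(1+|k_r|)^s,$$
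and $\mathcal Ff(k)$ are the Fourier coefficients.

### 2.3 Sparse-grid truncation

For $L\ge1$, let $\Lambda_L=\{(j,a):|j|_+\le L\}$ and $\Psi=(\Psi_\lambda)_{\lambda\in\Lambda_L}$. Let $\Pi_L$ be the $L^2$ projection onto the span of these functions. There are $\asymp(\ell+1)^{d-1}$ levels with $|j|_+=\ell$, so $m_L:=|\Lambda_L|\asymp2^LL^{d-1}$. By (1) and the definition of the norm,
$$|\Psi(x)|^2\lesssim m_L,\qquad|\nabla\Psi(x)|^2\lesssim4^Lm_L,\qquad\|f-\Pi_Lf\|_2\le2^{-sL}\|f\|_B.\tag{2}$$
Call $L$ *balanced* if $4^{sL}m_L\asymp n$. In that case $L\asymp\log n$ and $2^{-sL}\asymp\sqrt{m_L/n}\asymp r_n$.

### 2.4 Standard tools

**(T1) Information inequalities** (Tsybakov, 2009, Chapter 2). We have $2\,\mathrm{TV}(p,q)^2\le\mathrm{KL}(p\|q)\le\int(p-q)^2/q$. Any randomized test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$.

**(T2) Time reversal** (Haussmann & Pardoux, 1986; De Bortoli et al., 2022). Let $\xi$ be Brownian motion on $\mathbb T^d$ with marginal densities $p_t$. On an interval $[\underline t,\overline t]\subset(0,\infty)$, its time reversal has unit diffusion and drift $\nabla\log p_t$ at level $t$.

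**(T3) Girsanov's theorem** (Karatzas & Shreve, 1991, Sections 3.5 and 5.3). Consider two equations with the same initial law, unit diffusion and bounded nonanticipating drifts $b,b'$. They have unique path laws $Q,Q'$, and $\mathrm{KL}(Q\|Q')=\frac12\mathbb E_Q\int|b-b'|^2dt$.

**(T4) Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $A_i$ be independent positive semidefinite $m\times m$ matrices with $\|A_i\|_{\rm op}\le b$ and $\lambda_{\min}(\sum_i\mathbb EA_i)\ge\mu$. Then $\mathbb P\{\lambda_{\min}(\sum_iA_i)\le3\mu/4\}\le me^{-\mu/(32b)}$.

## 3 Minimax Lower Bounds from a Posterior Draw

Write $\mathfrak R_n(\mathsf d)=\inf_{\widehat p}\sup_{p_0\in\mathcal B}\mathbb E\,\mathsf d(\widehat p,p_0)$. Both losses are convex, so allowing randomized estimators does not change this risk.

**Theorem 1 (Lower bounds).** *For every $s>0$ and $d\ge1$,*
$$\mathfrak R_n(\mathrm{TV})\gtrsim r_n,\qquad\mathfrak R_n(W_1)\gtrsim n^{-(s+1/d)/(2s+1)}.$$

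*Proof outline.* Perturb the uniform density by wavelets with random signs, and draw a second sign vector from the posterior. On average, an estimator is equally far from the two resulting densities. The vectors disagree in a constant fraction of coordinates, which separates the densities in $L^2$. Each vector separately has independent signs, so the fourth moment needed to pass to $L^1$ is elementary. Appendix A gives the full proof.

## 4 From Score Error to Distribution Error

### 4.1 Heat flow and the sampler

Let $K_t$ be the density of $\sqrt tZ\bmod1$, where $Z\sim\mathcal N(0,I_d)$. Put $p_t=p_0*K_t$ and $\boldsymbol s_t=\nabla p_t/p_t$. Heat flow preserves the bounds $\underline p,\overline p$ and multiplies $\mathcal Fp_0(k)$ by $e^{-2\pi^2|k|^2t}$. Hence $\|p_t\|_H\le\|p_0\|_H$. Working one frequency at a time also shows that
$$D(t):=\sum_r\|\partial_rp_t\|_H^2\ \text{ is nonincreasing},\qquad\int_0^\infty D(t)\,dt\le\|p_0\|_H^2\lesssim1.\tag{3}$$

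Fix $0<\underline t<\overline t$, an initial law $\nu$ and score estimates $\widehat{\boldsymbol s}_t$. The sampler runs down from level $\overline t$:
$$V_t=V_{\overline t}+\int_t^{\overline t}\widehat{\boldsymbol s}_{\kappa(u)}(V_{\kappa(u)})\,du+\mathsf B_{\overline t-t}\pmod 1,\qquad V_{\overline t}\sim\nu,\tag{4}$$
where $\mathsf B$ is an independent Brownian motion. Its output $\widehat{\mathsf P}$ is the law of $V_{\underline t}$. There are two choices of $\kappa$.

- The *continuous-time sampler* has $\kappa(t)=t$. We then set $\varepsilon=0$.
- The *Euler sampler* uses a deterministic finite grid from $\underline t$ to $\overline t$ with consecutive ratios at most $1+\varepsilon$. Here $\kappa(t)$ rounds $t$ up to the grid.

In both cases $t\le\kappa(t)\le(1+\varepsilon)t$.

### 4.2 The reduction

Let $\mathcal E(t)=\|\widehat{\boldsymbol s}_t-\boldsymbol s_t\|_{L^2(p_t)}^2$.

**Theorem 2 (Reduction for both samplers).** *For $p_0\in\mathcal B$ and bounded measurable $\widehat{\boldsymbol s}$,*
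$$\mathrm{TV}(\widehat{\mathsf P},p_0)\lesssim\Big(\int_{\underline t}^{\overline t}\mathcal E(\kappa(t))\,dt\Big)^{1/2}+\underline t^{\alpha/2}+\sqrt\varepsilon+\mathrm{TV}(\nu,p_{\overline t}).$$

The proof is in Appendix B.

## 5 Sparse-Grid Score Estimation

### 5.1 The estimator

Draw one independent $Z_i\sim\mathcal N(0,I_d)$ per observation and reuse it at every level. Set
$$Y_{i,t}=(X_i+\sqrt tZ_i)\bmod1,\qquad U_{i,t}=\nabla\log K_t(Y_{i,t}-X_i).$$
The fitted score is $\widehat{\boldsymbol s}_t=\widehat\beta_t^\top\Psi$, where $\widehat\beta_t\in\mathbb R^{m_L\times d}$ is the minimum-norm minimizer of $\sum_i|\beta^\top\Psi(Y_{i,t})-U_{i,t}|^2$. Its Gram matrix is $\widehat G_t=n^{-1}\sum_i\Psi(Y_{i,t})\Psi(Y_{i,t})^\top$. Define
$$\mathcal A=\Big\{\max_{i,r}|Z_{i,r}|\le2\sqrt{\log n}\Big\}\cap\Big\{\lambda_{\min}(\widehat G_t)\ge\underline p/2\ \text{ for all }t\in[0,n]\Big\}.$$

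We treat every estimator that returns the output of (4) on $\mathcal A$, whatever it returns elsewhere. This includes the source's certified rule. That rule runs (4) provided that $\lambda_{\min}(\widehat G_t)\ge\underline p/2$ at finitely many levels and $\max_i|Z_i|^2\le2d(A+3)\log(2nd)$, for a fixed $A\ge1$. Both checks pass on $\mathcal A$.

### 5.2 Score regularity

The source's multiplier condition is that, for a constant $M_*$,
$$\|g/p_t\|_B\le M_*\|g\|_B\qquad\text{for all }g\in H,\ t\in[\underline t,\overline t].\tag{M}$$

**Proposition 1 (Division).** *Let $s>1/2$. If $p$ is bounded, $p\ge\underline p$ and $\|p\|_H\le\rho$, then*
$$\|g/p\|_H\le C(s,d,\underline p,\rho)\,\|g\|_H\qquad\text{for all }g\in H.$$
*In particular, (M) holds with one constant for all $t>0$ and all $p_0\in\mathcal B$.*

*Proof outline.* Replace $1+|k_r|$ by $N+|k_r|$ in the weight $w$. This changes the norm by a bounded factor. For a large fixed $N$, the new weight almost commutes with multiplication by $p$, so invertibility on $L^2$ carries over to $H$. Appendix C gives the full proof.

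### 5.3 Approximation and estimation

**Proposition 2 (Score risk).** *Let $p_0\in\mathcal B$, $m_L\le n/\log^2n$ and $\overline t\le n$. Then $\mathbb P(\mathcal A^c)\lesssim1/n$. Under (M), for $t\in[\underline t,\overline t]$,*
$$\mathbb E[\mathbf 1_{\mathcal A}\,\mathcal E(t)]\lesssim4^{-sL}D(t)+\frac{m_L}{nt}.\tag{5}$$

The proof is in Appendix D.

### 5.4 Upper bound and minimax rate

**Theorem 3 (Upper bound).** *Let $p_0\in\mathcal B$, and assume (M) if $s\le1/2$. Let $m_L\le n/\log^2n$ and $0<\underline t<\overline t\le n$. The initial law $\nu$ may depend on the data. Every estimator of Section 5.1 satisfies*
$$\mathbb E\,\mathrm{TV}(\widehat{\mathsf P},p_0)\lesssim2^{-sL}+\sqrt{\frac{m_L}{n}\log\frac{\overline t}{\underline t}}+\underline t^{\alpha/2}+\sqrt\varepsilon+\mathbb E\,\mathrm{TV}(\nu,p_{\overline t})+\frac1n.\tag{6}$$
*In particular, take $L$ balanced, $\underline t=n^{-2s/((2s+1)\alpha)}$ and $\varepsilon\le n^{-2s/(2s+1)}$, and suppose that $\mathbb E\,\mathrm{TV}(\nu,p_{\overline t})\lesssim r_n\sqrt{\log n}$. Then*
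$$\mathbb E\,\mathrm{TV}(\widehat{\mathsf P},p_0)+\mathbb E\,W_1(\widehat{\mathsf P},p_0)\lesssim r_n\sqrt{\log n}.\tag{7}$$
*The condition on $\nu$ holds for $\nu=p_{\overline t}$, and for uniform $\nu$ when $\overline t=\log n$.*

*Proof.* By Proposition 1, (M) holds in all cases. The event $\mathcal A^c$ contributes $O(1/n)$, since $\mathrm{TV}\le1$. On $\mathcal A$ the fitted score is continuous on $[\underline t,\overline t]\times\mathbb T^d$, so Theorem 2 applies conditionally on the data.

The right side of (5) is nonincreasing in $t$, and $\kappa(t)\ge t$. Tonelli's theorem and (3) therefore give
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\int_{\underline t}^{\overline t}\mathcal E(\kappa(t))\,dt\Big]\lesssim4^{-sL}+\frac{m_L}{n}\log\frac{\overline t}{\underline t}.$$
Jensen's inequality yields (6). Substituting the parameters and using $W_1\lesssim\mathrm{TV}$ yields (7). The last assertion follows from $\|p_{\overline t}-1\|_2\le Re^{-2\pi^2\overline t}$. ∎

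Theorems 1 and 3 together give the source's minimax statement.

**Corollary 1 (Minimax rate).** *If $s>1/2$, or if (M) holds uniformly on $\mathcal B$, then*
$$r_n\lesssim\mathfrak R_n(\mathrm{TV})\lesssim r_n\sqrt{\log n},\qquad n^{-(s+1/d)/(2s+1)}\lesssim\mathfrak R_n(W_1)\lesssim r_n\sqrt{\log n},$$
*and the sparse-grid diffusion estimator achieves the upper bounds.*

## 6 Discussion and Limitations

**Why the weight is rescaled.** The inversion criteria cited in Section 1 rest on an inequality $\|f^2\|_H\lesssim\|f\|_H^{1+\vartheta}\|f\|_\infty^{1-\vartheta}$ with $\vartheta<1$. This fails for $d\ge2$. For $f=k^{-s}(\cos2\pi kx_1+\cos2\pi kx_2)$, both $\|f\|_H$ and $\|f^2\|_H$ stay of order one as $k\to\infty$, while $\|f\|_\infty\to0$. Nguyen & Sickel (2016) establish the related failure of Moser inequalities. Our argument only compares two product weights, so passing from one dimension to $d$ takes a single line.

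**Two by-products.** The bias in (6) carries no logarithm. Choosing $4^{sL}m_L\asymp n/\log n$ therefore improves the factor $\sqrt{\log n}$ in (7) to $(\log n)^{s/(2s+1)}$. Also, (M) enters only through the approximation bound (12). Assuming that bound directly, with $1/t$ in place of $D(t)$, still gives (7). This recovers the source's variant with a score-specific hypothesis.

**What is not claimed.** Like the source, we assume (M) when $s\le1/2$ and leave a gap between the diffusion upper bound and the lower bound in $W_1$. We do not revisit its auxiliary Wasserstein results, on which its main theorem does not depend.

## 7 Conclusion

The mixed-smooth diffusion theorem needs only the basic norm equivalence from the theory of mixed-smooth spaces. Rescaling the Fourier weight reduces score regularity to inversion on $L^2$. A posterior draw reduces the lower bounds to two-point tests and moments of independent signs.

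## REFERENCES

Anonymous. Diffusion models break the curse of dimensionality for mixed-smooth Besov densities. Submission to ICLR 2027, 2026.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. *ICLR*, 2023.

A. Cohen, M. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13, 2013.

J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*, 2025.

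V. De Bortoli, E. Mathieu, M. Hutchinson, J. Thornton, Y. W. Teh, and A. Doucet. Riemannian score-based generative modelling. *NeurIPS*, 2022.

D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

K. Gröchenig and A. Klotz. Norm-controlled inversion in smooth Banach algebras, I. arXiv:1207.1269, 2012.

U. Haussmann and E. Pardoux. Time reversal of diffusions. *Ann. Probab.*, 14, 1986.

I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

B. Miyatake. Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205, 2026.

V. K. Nguyen and W. Sickel. Pointwise multipliers for Sobolev and Besov spaces of dominating mixed smoothness. arXiv:1608.03414, 2016.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. arXiv:1902.01778, 2019.

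K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

E. Samei and V. Shepelska. Norm-controlled inversion in weighted convolution algebras. arXiv:1809.04097, 2018.

J. Sjöstrand. Wiener type algebras of pseudodifferential operators. *Séminaire Équations aux Dérivées Partielles*, École Polytechnique, 1995.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

M. Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.

## APPENDIX

## A Lower bounds: proof of Theorem 1

**The family.** Let $\Lambda\subset\Lambda_L$ index $M\ge2^L$ nonconstant wavelets, with
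$$4^{sL}M\le(R^2-1)n.\tag{8}$$
For $\theta\in\{\pm1\}^\Lambda$, put
$$g_\theta=\sum_{\lambda\in\Lambda}\theta_\lambda\Psi_\lambda,\qquad p_\theta=1+\delta g_\theta,\qquad\delta=\frac1{4\sqrt n}.$$
Then $\int p_\theta=1$ and $\|p_\theta\|_B^2\le1+\delta^24^{sL}M\le R^2$. Condition (8) forces $2^L\lesssim n^{1/(2s+1)}$, so (1) gives $\|\delta g_\theta\|_\infty\lesssim n^{-1/2}2^{L/2}L^d\to0$. Thus, for large $n$, every $p_\theta$ lies in $\mathcal B$ and is at least $1/2$.

**The posterior draw.** Draw $\theta$ uniformly, and then draw the sample $\mathbf X$ from $p_\theta^{\otimes n}$. Using fresh randomness, draw $\theta'$ from the conditional law of $\theta$ given $\mathbf X$. The pairs $(\theta,\mathbf X)$ and $(\theta',\mathbf X)$ have the same law. For either loss and any estimator, the triangle inequality gives $\mathbb E\,\mathsf d(p_\theta,p_{\theta'})\le2\,\mathbb E\,\mathsf d(\widehat p,p_\theta)$. Hence
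$$\mathfrak R_n(\mathsf d)\ge\tfrac12\,\mathbb E\,\mathsf d(p_\theta,p_{\theta'}).\tag{9}$$

If two sign vectors differ in one coordinate, (T1) shows that their sample laws have $\mathrm{KL}\le8n\delta^2=1/2$, and so $\mathrm{TV}\le1/2$. Given all coordinates of $\theta$ except $\theta_\lambda$, the sign $\theta'_\lambda$ is a randomized test between two such laws. It therefore differs from $\theta_\lambda$ with probability at least $1/4$. By orthonormality, $h:=g_\theta-g_{\theta'}$ satisfies
$$\mathbb E\|h\|_2^2=4\sum_{\lambda\in\Lambda}\mathbb P(\theta_\lambda\ne\theta'_\lambda)\ge M.\tag{10}$$

**Total variation.** Let $\Lambda$ be all nonconstant indices in $\Lambda_L$, with $L$ maximal subject to (8). Then $M\asymp m_L$ and $L$ is balanced. Expanding the fourth power and using (2),
$$\mathbb E\,g_\theta(x)^4\le3\Big(\sum_{\lambda\in\Lambda}\Psi_\lambda(x)^2\Big)^2\lesssim M^2.$$
The vector $\theta'$ is also uniform, so $\mathbb E\|h\|_4^4\lesssim M^2$. Apply Hölder's inequality jointly in $x$ and the randomness:
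$$M\le\mathbb E\|h\|_2^2\le(\mathbb E\|h\|_1)^{2/3}(\mathbb E\|h\|_4^4)^{1/3}.$$
Thus $\mathbb E\|h\|_1\gtrsim\sqrt M$, and (9) gives $\mathfrak R_n(\mathrm{TV})\gtrsim\sqrt{M/n}\asymp r_n$.

**Wasserstein distance.** Let $\Lambda$ be the single level $j=(\ell,\dots,\ell)$, so that $L=d\ell$ and $M=2^L$. Take $\ell$ maximal subject to (8), which gives $M\asymp n^{1/(2s+1)}$. By (1), $\mathrm{Lip}(h)\le CM^{1/2+1/d}$. Use $h/(CM^{1/2+1/d})$ as the test function in the definition of $W_1$. Then (9) and (10) give
$$\mathfrak R_n(W_1)\gtrsim\frac{\delta\,\mathbb E\|h\|_2^2}{M^{1/2+1/d}}\gtrsim n^{-1/2}M^{1/2-1/d}\asymp n^{-(s+1/d)/(2s+1)}.\qquad∎$$

## B The reduction: proof of Theorem 2

**The endpoints.** Replacing $\nu$ by $p_{\overline t}$ changes the output by at most $\mathrm{TV}(\nu,p_{\overline t})$, because the same Markov kernel acts on both laws. Next,
$$1-e^{-2\pi^2|k|^2t}\lesssim t^{\alpha/2}|k|^\alpha\le t^{\alpha/2}w(k),$$
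so Parseval's identity gives $\mathrm{TV}(p_{\underline t},p_0)\le\|p_{\underline t}-p_0\|_2\lesssim\underline t^{\alpha/2}$. It remains to bound $\mathrm{TV}(\widehat{\mathsf P},p_{\underline t})$ when $\nu=p_{\overline t}$.

**The path.** Let $\xi$ be Brownian motion on the torus started from $p_0$. By (T2), (T3) and Pinsker's inequality,
$$4\,\mathrm{TV}(\widehat{\mathsf P},p_{\underline t})^2\le\int_{\underline t}^{\overline t}\mathbb E\big|\boldsymbol s_t(\xi_t)-\widehat{\boldsymbol s}_{\kappa(t)}(\xi_{\kappa(t)})\big|^2dt.$$
For $t<u$, Bayes' formula gives
$$\mathbb E[\boldsymbol s_t(\xi_t)\mid\xi_u=y]=\frac{(K_{u-t}*\nabla p_t)(y)}{p_u(y)}=\boldsymbol s_u(y).$$
Hence $J(t):=\mathbb E|\boldsymbol s_t(\xi_t)|^2$ is nonincreasing. By Pythagoras' theorem, the integrand above equals
$$J(t)-J(\kappa(t))+\mathcal E(\kappa(t)).$$
Finally, $J(t)\le D(t)/\underline p$, so (3) gives
$$\int_{\underline t}^{\overline t}\big[J(t)-J(\kappa(t))\big]dt\le\int_0^\infty\big[J(t)-J((1+\varepsilon)t)\big]dt=\frac{\varepsilon}{1+\varepsilon}\int_0^\infty J(t)\,dt\lesssim\varepsilon.\qquad∎$$

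## C Score regularity: proof of Proposition 1

For $N\ge1$, let $T$ be the Fourier multiplier with symbol $w_N(k)=\prod_r(N+|k_r|)^s$. Since $w\le w_N\le N^{ds}w$, it is an isomorphism from $H$ onto $L^2$.

**Step 1: the weight varies slowly.** We claim that
$$\eta_N^2:=\sup_{k\in\mathbb Z^d}\sum_{q\in\mathbb Z^d}\frac1{w(q)^2}\Big(\frac{w_N(k)}{w_N(k-q)}-1\Big)^2\longrightarrow0\qquad(N\to\infty).\tag{11}$$
For $k,q\in\mathbb Z$, set
$$x_q=\frac{N+|k|}{(N+|k-q|)(1+|q|)},\qquad y_q=\frac1{1+|q|}.$$
The triangle inequality gives $|x_q-y_q|\le1/(N+|k-q|)$. Because $2s>1$, we have $y\in\ell^{2s}$, and $x\to y$ in $\ell^{2s}$ uniformly in $k$.

It follows that $x^s\to y^s$ in $\ell^2$ uniformly in $k$. Indeed, for $s\le1$ we have $\|x^s-y^s\|_2\le\|x-y\|_{2s}^s$. For $s>1$, the mean value theorem and Hölder's inequality give the bound $s\|x+y\|_{2s}^{s-1}\|x-y\|_{2s}$.

The sum in (11) is the squared $\ell^2$ distance between $(y^s)^{\otimes d}$ and a tensor product of $d$ such sequences $x^s$. Tensor products are continuous on $\ell^2$, which proves (11).

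**Step 2: perturbation.** For $u\in H$, the $k$th Fourier coefficient of $T(pu)-p\,Tu$ is
$$\sum_q\frac1{w(q)}\Big(\frac{w_N(k)}{w_N(k-q)}-1\Big)\cdot w(q)\,\mathcal Fp(q)\,\mathcal F(Tu)(k-q).$$
Apply Cauchy–Schwarz in $q$, square, and sum over $k$. This gives
$$\|T(pu)-p\,Tu\|_2\le\eta_N\,\rho\,\|Tu\|_2,$$
and in particular $pu\in H$.

Fix $N$ with $\eta_N\rho\le\underline p/2$. On $L^2$, the operator $v\mapsto T(p\,T^{-1}v)$ is then within $\underline p/2$ of multiplication by $p$, whose inverse has norm at most $1/\underline p$. By the Neumann series, the operator is invertible, with inverse norm at most $2/\underline p$.

Given $g\in H$, we can therefore solve $T(pu)=Tg$ with $u\in H$. The solution is $u=g/p$, and
$$\|g/p\|_H\le\|Tu\|_2\le\frac2{\underline p}\|Tg\|_2\le\frac{2N^{ds}}{\underline p}\|g\|_H.$$
Taking $p=p_t$ and using $\|p_t\|_H\le\|p_0\|_H\lesssim R$ gives (M), uniformly in $t$ and $p_0$. ∎

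## D Least squares: proof of Proposition 2

Write $m=m_L$.

**The event $\mathcal A$.** We use a net in $\sqrt t$, as the source does. By the Gaussian tail bound, the condition on the $Z_{i,r}$ fails with probability at most $2d/n$. When it holds, (2) and $2^L\le m$ show that $u\mapsto\widehat G_{u^2}$ is Lipschitz in operator norm, with constant
$$2\sup|\Psi|\,\sup|\nabla\Psi|\,\max_i|Z_i|\lesssim2^Lm\sqrt{\log n}\le n^2.$$
For large $n$, it therefore suffices to have $\lambda_{\min}(\widehat G_{u^2})\ge3\underline p/4$ at the points $u\in n^{-3}\mathbb Z\cap[0,\sqrt n]$. There are at most $n^4$ of them.

Orthonormality and $p_t\ge\underline p$ give $\lambda_{\min}(\mathbb E\widehat G_t)\ge\underline p$. By (T4) with $b\lesssim m/n$, some point fails with probability at most
$$n^4me^{-cn/m}\le n^5e^{-c\log^2n}\lesssim1/n.$$

**The response.** Fix $t$, and let $(X,Z,Y,U)$ be one training observation. For smooth periodic $\phi$, integrating by parts on the torus and then against the Gaussian gives
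$$\mathbb E[\phi(Y)U\mid X]=-\mathbb E[\nabla\phi(Y)\mid X]=\mathbb E[-\phi(Y)Z/\sqrt t\mid X].$$
Thus $U=\mathbb E[-Z/\sqrt t\mid X,Y]$, and so $\mathbb E|U|^2\le d/t$. Bayes' formula gives $\mathbb E[U\mid Y]=\boldsymbol s_t(Y)$.

**Approximation.** Let $f=\beta^\top\Psi$ be the componentwise $L^2(p_t)$ projection of $\boldsymbol s_t$ onto the sparse-grid space. Compare it with $\Pi_L\boldsymbol s_t$, and use (2) and (M):
$$\|\boldsymbol s_t-f\|_{L^2(p_t)}^2\le\overline p\,4^{-sL}\sum_r\|\partial_rp_t/p_t\|_B^2\lesssim4^{-sL}D(t).\tag{12}$$

**Estimation.** Since $\mathbb E[U\mid Y]=\boldsymbol s_t(Y)$, the variable $f(Y)$ is also the orthogonal projection of $U$ onto the linear functions of $\Psi(Y)$. Hence $\zeta=\Psi(Y)(U-f(Y))^\top$ has mean zero, and by (2),
$$\mathbb E|\zeta|^2\lesssim m\,\mathbb E|U-f(Y)|^2\le m\,\mathbb E|U|^2\le md/t.$$
The normal equations read $\widehat G_t(\widehat\beta_t-\beta)=n^{-1}\sum_i\zeta_i$, where the $\zeta_i$ are independent copies of $\zeta$. Therefore
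$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\widehat{\boldsymbol s}_t-f\|_{L^2(p_t)}^2\big]\le\overline p\;\mathbb E\big[\mathbf 1_{\mathcal A}|\widehat\beta_t-\beta|^2\big]\le\frac{4\overline p}{\underline p^2}\cdot\frac{\mathbb E|\zeta|^2}{n}\lesssim\frac m{nt}.$$
By Pythagoras' theorem, adding (12) gives (5). ∎
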